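# The Asymptotic Iteration Count of the Modified Conjugate Residual Method for Model Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we find the leading term of the number of iterations that the Modified Conjugate Residual (MCR) method of Chandra, Eisenstat, and Schultz [7] needs for their model problems, in exact arithmetic and without preconditioning. These problems are the standard finite difference approximations, with mesh-width $h=1/(n+1)$, to the Dirichlet problem for $-\Delta-\sigma$ in the unit square and cube. Theorem 5.1 of [7] states that $O(n\log n)$ iterations reduce the error by a factor $n^{-p}$. We show that the true order is smaller. If $p>0$ and $\sigma$ are fixed and $\sigma$ is not an eigenvalue of $-\Delta$, then the worst-case number of iterations is asymptotic to

$$\frac{4}{\pi}\,\frac{n\sqrt{K\varphi(p)\log n}}{(\log\log n)^{1/4}}\quad\text{in two dimensions,}\qquad \frac{1}{\pi}\,n\sqrt{20\,\varphi(p)\log n}\quad\text{in three.}\tag{1.1}$$

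Here $K=0.764\ldots$ is the Landau–Ramanujan constant and

$$\varphi(p)=p+(p-2)_+ +(p-4)_+ +\cdots .$$

The lower bound holds for every unpreconditioned Krylov subspace method, and already for one fixed polynomial forcing term. In every dimension $d\ge4$ the order is again $n\sqrt{\log n}$.

The closest earlier work concerns the superlinear convergence of Conjugate Gradients. Axelsson and Lindskog [1] treat outlying eigenvalues by assigning zeros of the residual polynomial to them. Beckermann and Kuijlaars [5], using the constrained equilibrium problem of Rakhmanov [15], bound the asymptotic convergence factor when the number of steps is proportional to the order of the matrix; the five-point Laplacian is one of their examples. Beckermann and Helart [4] give corresponding inequalities for a single positive definite matrix. The lower bound of order $\sqrt\kappa\log(1/\varepsilon)$ in [8] concerns the class of all matrices with condition number $\kappa$, and so does not settle the count for a given family.

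We follow the potential-theoretic approach of [4, 5], but the quantity that governs (1.1) is different. The low eigenvalues of the model problems form clusters, indexed by the integers that are sums of $d$ positive squares. A cluster may need several zeros, as observed in [6], and here the number it needs depends on the size of the polynomial itself. This leads to a nonlinear limiting problem whose value we find in closed form. We know of no earlier determination of either the orders or the constants in (1.1).

In section 2 we reduce the question to one about polynomials on clustered spectra, and in section 3 we solve the limiting problem. Section 4 contains matching upper and lower error bounds. In section 5 we apply them to the model problems, and in section 6 we list numerical values of the constants and the limitations of the results.

## 2. The MCR Method on Clustered Spectra

Let $A$ be real, symmetric and non-singular, let $Ax=f$, and put $r_k=f-Ax_k$. The MCR iterate $x_k$ minimizes the Euclidean norm $\|r_k\|$ over

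$$x_0+\operatorname{span}\{r_0,Ar_0,\ldots,A^{k-1}r_0\}\tag{2.1}$$

(see [7]), so it coincides with the MINRES iterate [14]. For any $x_k$ in (2.1), $r_k$ and $x-x_k$ arise from $r_0$ and $x-x_0$ by applying the same polynomial in $A$. This polynomial has degree at most $k$ and value 1 at the origin.

We consider a family of matrices indexed by $h\to0$, with eigenvalues

$$c_h(z^2-\mu),\qquad z\in\Lambda\subset(0,Z).$$

Here $c_h>0$, $\mu$ is a fixed real number, and $Z\asymp 1/h$. The letters $c,C$ denote positive constants independent of $h$, and $\asymp$ means equality up to such factors. The MCR residuals satisfy $\|r_k\|\le Q_k\|r_0\|$, where

$$Q_k=\min_P\ \max_{z\in\Lambda}\frac{|P(z)|}{|P(\sqrt\mu)|}\tag{2.2}$$

and $P$ ranges over the real even polynomials of degree at most $2k$ with $P(\sqrt\mu)\neq0$.

Our assumptions involve a fixed set $S$ of positive integers with $\mu\notin S$, and a density $\delta(Y)=\delta_0(\log Y)^{-\alpha}$ with $\delta_0>0$, $\alpha\ge0$. They are to hold for small $h$.

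**(A1)** As $Y\to\infty$, $\#(S\cap[1,Y])\sim\delta(Y)Y$, and $\#(S\cap(Y,Y+H])\asymp\delta(Y)H$ uniformly for $Y^{2/3}\le H\le Y$.

**(A2)** Each $z\in\Lambda$ with $z\le h^{-1/4}$ satisfies $|z^2-m|\le Ch^2z^4$ for some $m\in S$. These points $z$ form the *cluster* of $m$. The cluster is non-empty if $m\in S$ and $m\le h^{-1/2}$.

**(A3)** For each $J$ there is a set $S_J\subset S$, independent of $h$, that omits only $o(\delta(Y)Y)$ elements of $S\cap[1,Y]$ and has the following property. If $m\in S_J$ and $m\le h^{-1/2}$, the cluster of $m$ contains $J$ points whose squares differ pairwise by at least $h^2/2$.

**(A4)** The map $z\mapsto(Z^2-z^2)^{1/2}$ preserves $\Lambda$, and every real $z$ with $C\le z\le Z/\sqrt2$ lies within $Cz^{-1/2}$ of $\Lambda$.

The tolerance $\varepsilon=\varepsilon(h)$ is assumed throughout to satisfy

$$L:=\log(1/\varepsilon)\to\infty,\qquad L=O(\log(1/h)).\tag{2.3}$$

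We define

$$\Psi=\sum_{i\ge0}\bigl(L-2i\log(1/h)\bigr)_+,\qquad k_*=Z\sqrt{2\,\delta(L)\,\Psi}.\tag{2.4}$$

We shall show that $k_*$ is asymptotically the first $k$ for which $Q_k\le\varepsilon$.

The proofs use the scaled quantities

$$R=\bigl(L/\delta(L)\bigr)^{1/2},\qquad s_m=\sqrt m/R,\qquad \gamma_h=2\log(1/h)/L.$$

Note that $\log R\asymp\log L=o(L)$ and that $R$ is bounded by a power of $\log(1/h)$. By (A1),

$$L^{-1}\#\{m\in S:s_m\le s\}\to s^2\qquad(s>0).\tag{2.5}$$

The left side of (2.5) is also at most $Cs$ for $0<s\le1$. This follows from (A1) when $s\ge R^{-1/2}$, and from the trivial count $R^2s^2$ otherwise.

## 3. The Limiting Problem

Fix $\gamma\in(0,\infty]$, with the convention $0\cdot\infty=0$. We introduce a convex function and its one-sided derivatives:

$$\Phi(w)=\sum_{i\ge0}(w-i\gamma)_+,\qquad \Phi_-(w)=\#\{i\ge 0:i\gamma<w\},\qquad \Phi_+(w)=\#\{i\ge0:i\gamma\le w\}.$$

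The motivation, which is not used in the proofs, is as follows. Suppose that $L^{-1}\log|P(Rs)|$ has envelope $w(s)$. Each zero placed in a cluster lowers the value on that cluster by about $\gamma_h$. To reach the level 0, a cluster at $s$ therefore needs $\Phi_-(w(s))$ zeros, and by (2.5) the clusters have density $2|s|$.

**Lemma 3.1:** For each $t>0$ there are an even, continuous, compactly supported function $w\ge0$ and an even bounded function $\rho$ on $\mathbb R$ with the following properties.

(a) $2\pi|s|\,\Phi_-(w(s))\le\rho(s)\le2\pi|s|\,\Phi_+(w(s))$ almost everywhere.

(b) The function $\rho-t$ is positive outside the support of $w$, is $O(s^{-2})$, and has integral zero. The potential
$$W(\zeta)=\frac1\pi\int\log|\zeta-s|\,(\rho(s)-t)\,ds$$
is continuous and non-negative on $\mathbb C$, and equals $w$ on $\mathbb R$.

(c) $8\,\Phi(w(0))=t^2$.

*Proof.* Existence follows from a truncation argument of the kind usual for obstacle problems. Let $D=(-d^2/ds^2)^{1/2}$, with bilinear form

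$$\langle w,\omega\rangle=\frac1{2\pi}\iint\frac{(w(s)-w(s'))(\omega(s)-\omega(s'))}{(s-s')^2}\,ds\,ds'.$$

For bounded, compactly supported $w\in H^{1/2}(\mathbb R)$ put

$$I(w)=\tfrac12\langle w,w\rangle+\int\bigl(2\pi|s|\Phi(w)-tw\bigr)\,ds.$$

Take a smooth even function $\psi_0$ of compact support with $0\le\psi_0\le1$ and $\psi_0=1$ on $[-1,1]$. Then $D\psi_0$ is bounded, and $D\psi_0\ge c_0>0$ on $[-1,1]$. For large $a$, the function $\psi(s)=(ta/c_0)\psi_0(s/a)$ therefore satisfies

$$D\psi+2\pi|s|\ge t\quad\text{on }\mathbb R.$$

Replacing $w$ by $w_+$ does not increase $I$. Now let $w\ge0$, and put $e=(w-\psi)_+$ and $\tilde w=\min(w,\psi)$. Since $\langle(w-\psi)_-,e\rangle\le0$, and since $\Phi$ has slope at least 1 on $(0,\infty)$,

$$I(w)-I(\tilde w)\ge\int(D\psi+2\pi|s|-t)\,e\,ds\ge0.$$

It thus suffices to minimize $I$ over $\{0\le w\le\psi\}$. On this set $I$ is convex, continuous and coercive in $H^{1/2}$, so a minimizer $w$ exists. By convexity it may be taken to be even.

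Put $\rho=t-Dw$, at first as a distribution. The one-sided derivatives of $I$ at $w$ in the directions $\pm\omega$, with $0\le\omega\in C_c^\infty$, are non-negative. Hence $\rho$ is a locally bounded function satisfying (a). In particular $w\not\equiv0$, since otherwise $t=\rho\le2\pi|s|$ near 0. Outside the support of $w$,

$$\rho(s)-t=\frac1\pi\int\frac{w(s')}{(s-s')^2}\,ds',$$

which is positive and $O(s^{-2})$. Thus $Dw\in L^1\cap L^\infty$. Its integral is zero because its Fourier transform vanishes at the origin. Up to sign, $w'$ is the Hilbert transform of $Dw$. So $w'\in L^2\cap L^4$ and $w$ is absolutely continuous.

The Poisson extension of $w$ to both half-planes has the same distributional Laplacian as $W$. Their difference is harmonic, grows at most logarithmically, and tends to zero along the imaginary axis. It therefore vanishes, which proves (b).

Part (c) is an identity of Rellich–Pohozaev type, obtained by the classical device of squaring a Cauchy transform. In the upper half-plane let

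$$G(\zeta)=t+\frac1\pi\int\frac{w'(s)}{s-\zeta}\,ds.$$

The boundary values of $G$ are $\rho+iw'$, and $G-t$ lies in the Hardy spaces $H^2$ and $H^4$. Hence $G^2-t^2\in H^2$, and it is recovered from its imaginary part:

$$G(\zeta)^2-t^2=\frac1\pi\int\frac{2\rho(s)w'(s)}{s-\zeta}\,ds.\tag{3.1}$$

Let $\zeta=iy$ with $y\downarrow0$. By symmetry $G(iy)$ is real, so it is the Poisson integral of $\rho$. It tends to zero because $\rho$ is bounded and $\rho(s)=O(|s|)$. Dominated convergence in (3.1) now gives

$$-t^2=\frac4\pi\int_0^\infty\frac{\rho(s)w'(s)}{s}\,ds.$$

We have $w'=0$ almost everywhere on each set $\{w=i\gamma\}$. So (a) gives $\rho w'/s=2\pi(\Phi\circ w)'$ for almost all $s>0$, and $-t^2=-8\Phi(w(0))$. ∎

The next lemma shows that this solution is extremal.

**Lemma 3.2:** Let $u$ be subharmonic in $\mathbb C$, with $u(\zeta)\le C+t'|\operatorname{Im}\zeta|$ for some $t'>0$. Suppose that its Riesz measure $\nu=\Delta u/2\pi$ dominates the measure $2|s|\Phi_-(u(s))\,ds$ on the real line. Then $8\Phi(u(0))\le t'^2$.

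*Proof.* Take $t>t'$, and let $w,\rho,W$ be as in Lemma 3.1. The function $v=t|\operatorname{Im}\zeta|+W$ is continuous, with Riesz measure $\rho\,ds/\pi$. The difference $g=u-v$ is upper semicontinuous, bounded above, and negative for large $|\operatorname{Im}\zeta|$. Moreover

$$\Delta g\ge2\pi\,b(s)\,ds,\qquad b(s)=2|s|\Phi_-(u(s))-\rho(s)/\pi.$$

The function $b$ is locally bounded. It is non-negative almost everywhere on $\{g>0\}\cap\mathbb R$, because $u>w$ implies $\Phi_-(u)\ge\Phi_+(w)$.

We now use the argument of Kato's inequality. Let $\Theta$ be smooth and convex, with $0\le\Theta'\le1$, zero on $(-\infty,0]$ and positive elsewhere. Let $\beta_\eta$ be a radial mollifier of radius $\eta$, and put $g_\eta=g*\beta_\eta$. For $0\le\omega\in C_c^\infty(\mathbb C)$,

$$\int\Theta(g_\eta)\,\Delta\omega\ \ge\ 2\pi\int_{\mathbb R}b(s)\,\bigl[(\omega\,\Theta'(g_\eta))*\beta_\eta\bigr](s)\,ds.$$

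At almost every $s$ with $b(s)<0$ we have $g(s)\le0$. At such a point the bracket tends to zero as $\eta\to0$, by upper semicontinuity. Hence $\Delta\Theta(g)\ge0$ in the sense of distributions.

A subharmonic function bounded above in $\mathbb C$ is constant, so $\Theta(g)=0$ almost everywhere. By the sub-mean-value property, $u\le v$ everywhere. Thus $8\Phi(u(0))\le8\Phi(w(0))=t^2$. Let $t\downarrow t'$. ∎

## 4. Error Bounds

Both bounds will be proved along an arbitrary sequence $h\to0$, from which we may extract subsequences. By (2.3) we may therefore assume that $\gamma_h\to\gamma\in(0,\infty]$, and we use this $\gamma$ in the definition of $\Phi$. Then $\Psi/L\to\Phi(1)$, and

$$k_*\sim\frac{t_*ZL}{2R},\qquad t_*=\sqrt{8\Phi(1)}.\tag{4.1}$$

By the *zero measure* of a function we mean $L^{-1}$ times the counting measure of its zeros.

**Theorem 4.1:** Assume (A1), (A2) and (2.3), and fix $\theta>0$. For small $h$, $Q_k\le\varepsilon$ whenever $k\ge(1+\theta)k_*$.

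*Proof.* Choose $t\in(t_*,(1+\theta)t_*)$ so that the number $w(0)>1$ given by Lemma 3.1 is not an integer multiple of $\gamma$. Choose $\beta>0$ so that

- $w(0)>1+4\beta$;
- $[w(0)-\beta,w(0)]$ contains no multiple of $\gamma$;
- the sets $\{w=\beta+i\gamma\}$ have measure zero.

Then $M(s)=\Phi_-(w(s)-\beta)$ is bounded, compactly supported and Riemann integrable. By Lemma 3.1(a), $2|s|M(s)\le\rho(s)/\pi$ almost everywhere, with equality near the origin.

Let $(-X,X)$ contain the support of $w$, and put

$$W_X(\zeta)=\frac1\pi\int_{-X}^X\log|\zeta-s|\,(\rho(s)-t)\,ds.$$

The discarded part of $\rho-t$ is positive and $O(s^{-2})$. For large $X$, which we now fix, it follows that

$$W_X\le w+\beta\ \text{ on }\mathbb R,\qquad W_X(0)\ge w(0)-\beta,\qquad\int_{-X}^X(\rho-t)\,ds<0.\tag{4.2}$$

*The polynomial.* Let $k=\lceil tZL/(2R)\rceil$, which is at most $(1+\theta)k_*$ for small $h$. Consider the Chebyshev polynomial

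$$T(s)=T_{2k}(Rs/Z)=\pm\cos\bigl(2k\arcsin(Rs/Z)\bigr).$$

Its positive zeros $\tau_1<\tau_2<\cdots$ satisfy $\tau_i\ge ci/L$. Let $V$ be the monic polynomial formed from the zeros of $T$ in $[-X,X]$. The zero measure of $V$ converges weakly to $(t/\pi)\,ds$ on $[-X,X]$.

We replace $V$ by

$$N(s)=\prod_{m\in S}(s^2-s_m^2)^{M(s_m)}\prod_i(s^2-\xi_i^2).$$

Here the $\xi_i$ are quantiles, at spacing $1/L$ in mass, of the non-negative measure $(\rho/\pi-2sM)\,ds$ on $[0,X]$. They are bounded away from zero. By (2.5), the zero measure of $N$ converges to $(\rho/\pi)\,ds$ on $[-X,X]$. By (4.2), $\deg N\le\deg V-cL$. Hence

$$P(Rs)=T(s)N(s)/V(s)$$

defines an even polynomial $P$ of degree at most $2k$.

*Its size on the spectrum.* Let $|P|$ attain its maximum over $\Lambda$ at $z=Rs$. If $s\to\infty$, then $|T(s)|\le1$ and the inequality between the degrees give $|P(z)|\le1$. So we may assume that $s\to s_\infty<\infty$. Then $z$ belongs to the cluster of some $m$, and $|s-s_m|\le Ch^2R^2$.

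Since $T/V$ has only real zeros, $|(T/V)(s)|\le|(T/V)(s+i\eta)|$ for $\eta>0$. Also $L^{-1}\log|T(s+i\eta)|\le t\eta+o(1)$. Letting $h\to0$ and then $\eta\to0$, we obtain

$$\limsup L^{-1}\log|(T/V)(s)|\le-\frac t\pi\int_{-X}^X\log|s_\infty-s'|\,ds'.$$

Write $N(s)=(s-s_m)^{M(s_m)}\tilde N(s)$. The zero measures of $\tilde N$ and $N$ have the same limit. The logarithmic kernel is upper semicontinuous, so

$$\limsup L^{-1}\log|\tilde N(s)|\le\frac1\pi\int_{-X}^X\log|s_\infty-s'|\,\rho(s')\,ds'.$$

Finally, $L^{-1}\log|s-s_m|\le-\gamma_h+o(1)$ and $M(s_m)\gamma\ge w(s_m)-\beta$. Adding the three estimates and using (4.2) gives

$$\limsup L^{-1}\log\max_\Lambda|P|\le W_X(s_\infty)-w(s_\infty)+\beta\le2\beta.\tag{4.3}$$

*Its size at $\sqrt\mu$.* Put $s_\mu=\sqrt\mu/R$, which tends to zero. Since $|T(0)|=1$,

$$|(T/V)(s_\mu)|=|V(0)|^{-1}\prod_{\tau_i>X}|1-s_\mu^2/\tau_i^2|.$$

The product is $e^{o(L)}$, because $\sum_{\tau_i>X}\tau_i^{-2}=O(L)$. Since $\mu\notin S$, we have $|s_\mu^2-s_m^2|\ge cs_m^2$ for all $m\in S$. The bound $\tau_i\ge ci/L$ and the bound following (2.5) make $\log|s|$ uniformly integrable with respect to the zero measures of $V$ and $N$. Therefore

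$$\liminf L^{-1}\log|P(\sqrt\mu)|\ge W_X(0)\ge w(0)-\beta>1+3\beta.$$

Together with (4.3), this gives $Q_k\le e^{-L}$ for small $h$. Since $Q_k$ is non-increasing in $k$, the theorem follows. ∎

For the lower bound we first show that a polynomial bounded on $\Lambda$ cannot be too large between the points of $\Lambda$. To an even polynomial $P$ of degree at most $2k$ we attach

$$F(y)=P\bigl(Z\sin(y/Z)\bigr).\tag{4.4}$$

This is a trigonometric polynomial with frequencies at most $\tau=2k/Z$. If $B$ is the maximum of $|F|$ on $\mathbb R$, Bernstein's inequalities give

$$|F^{(q)}|\le\tau^qB\ \text{ on }\mathbb R,\qquad |F(y)|\le Be^{\tau|\operatorname{Im}y|}\ \text{ on }\mathbb C.\tag{4.5}$$

**Lemma 4.2:** Assume (A1), (A2), (A4) and (2.3). Let $P$ be real and even, of degree at most $2k$ with $k\le k_*$, and let $|P|\le1$ on $\Lambda$. Then $B\le e^{CL}$ for small $h$.

*Proof.* We have $\tau\le t_1L/R=O(R)$ for a constant $t_1$. By the symmetry in (A4) we may replace $P(z)$ by $P((Z^2-z^2)^{1/2})$. So we may assume that $|F(y_*)|=B$ with $0\le y_*\le\pi Z/4$.

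Suppose first that $y_*\ge R^{5/2}$. By (A4), there is a point within $CR^{-5/4}$ of $y_*$ at which $|F|\le1$. Then (4.5) gives $B\le1+CR^{-1/4}B$, so $B\le2$.

Now let $y_*<R^{5/2}$. For a constant $a\ge1$ to be chosen, cut $[y_*+aR,\,y_*+2aR]$ into $b=\lceil R^{1/10}\rceil$ equal blocks. Under squaring, the middle half of a block becomes an interval $(Y,Y+H]$ with

$$aR\le\sqrt Y\le2R^{5/2},\qquad H\ge\sqrt Y\,aR/b.$$

For small $h$ we have $Y^{2/3}\le H\le Y$ and $\delta(Y)\ge c\,\delta(L)$. By (A1), the interval contains at least $ca^2L/b$ elements of $S$, with $c$ independent of $a$. Fix $a$ so large that this exceeds $q_0=\lceil20t_1aL/b\rceil$.

In each block choose $q_0$ of these elements, and take one point from the cluster of each. In the variable $y$, the point taken for $m$ is $\sqrt m+o(R^{-3})$. We obtain $q=bq_0=O(L)$ nodes, with $q_0$ in each block. They are at least $R^{-3}$ apart, and $|F|\le1$ at each.

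Interpolate $F$ at these nodes. By (4.5), the remainder at $y_*$ is at most

$$B\,(2aR\tau)^q/q!\le B\,(2eat_1L/q)^q\le B/2.$$

Nodes in blocks separated by $l\ge1$ other blocks are at least $laR/b$ apart. Hence the logarithm of the modulus of each Lagrange basis polynomial at $y_*$ is at most

$$3q_0\log(2aR^4)+2q_0\sum_{l=1}^b\log(2b/l)=O(L).$$

Thus $B\le qe^{CL}+B/2$. ∎

**Theorem 4.3:** Assume (A1)–(A4) and (2.3), and fix $\theta\in(0,1)$. For small $h$, $Q_k>\varepsilon$ whenever $k\le(1-\theta)k_*$.

*Proof.* Suppose not. Along a sequence $h\to0$ there are then real even polynomials $P$ of degree at most $2(1-\theta)k_*$, with $|P|\le1$ on $\Lambda$ and $|P(\sqrt\mu)|=e^L$. Define $F$ by (4.4), and put

$$u_h(\zeta)=L^{-1}\log|F(R\zeta)|,\qquad t'=(1-\theta/2)t_*.$$

By Lemma 4.2, (4.1) and (4.5), $u_h\le C+t'|\operatorname{Im}\zeta|$. Also $u_h(\zeta_h)=1$ at the points $\zeta_h=(Z/R)\arcsin(\sqrt\mu/Z)$, which tend to zero.

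A sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [12, Theorem 4.1.9]. The first alternative is excluded. So we may assume that $u_h\to u$, where $u$ is even and $u\le C+t'|\operatorname{Im}\zeta|$. The zero measures $\nu_h$ of $F(R\zeta)$ converge to the Riesz measure $\nu$ of $u$.

Let a superscript $\eta$ denote the mean over the disc of radius $\eta$ about a point. Then $u_h^\eta\to u^\eta$ locally uniformly, and $u^\eta\downarrow u$ as $\eta\downarrow0$. Since $u_h\le u_h^\eta$, we obtain $u(0)\ge1$.

We claim that

$$\nu\ge2|s|\,\Phi_-(u(s))\,ds\quad\text{on }\mathbb R.\tag{4.6}$$

Given this, Lemma 3.2 yields $t_*^2=8\Phi(1)\le t'^2$, a contradiction.

By symmetry and inner regularity, (4.6) follows from the next statement. If $J\ge1$, $\beta>0$, and $E\subset(0,\infty)$ is a compact set on which $u\ge(J-1)\gamma+3\beta$, then

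$$\nu(E)\ge J\int_E2s\,ds.\tag{4.7}$$

When $\gamma=\infty$, only $J=1$ occurs.

Fix a small $\eta>0$. The function $u^\eta$ is continuous and at least $u$. So there is a finite union $U$ of compact intervals, containing $E$ and lying within distance $\eta$ of $E$, such that for small $h$

$$u_h^\eta\ge(J-1)\gamma+2\beta\quad\text{on a fixed neighborhood of }U.\tag{4.8}$$

For $m\in S$ with $s_m\in U$, let $D_m$ be the disc of radius $R^{-3}$ about $s_m$. These discs are disjoint. In the variable $\zeta=y/R$, the cluster of $m$ lies within $R^{-3}/2$ of $s_m$. Put

$$G_m=\int\log^+\frac{2\eta}{\max(|s_m-\zeta|,R^{-3})}\,d\nu_h(\zeta).$$

By (A1), a disc of radius $r\le2\eta$ contains at most $CL\max(r,R^{-1/2})$ of these points $s_m$. Integrate this bound against $dr/r$ over $[R^{-3},2\eta]$, and use the local boundedness of $\nu_h$. This gives

$$\sum_{s_m\in U}G_m\le CL\bigl(\eta+R^{-1/2}\log R\bigr),$$

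with $C$ independent of $\eta$. Call $m$ *good* if $m\in S_J$, $s_m\in U$ and $G_m\le\beta$. By (2.5) and (A3), the number of good $m$ is at least

$$L\Bigl(\int_E2s\,ds-C\eta/\beta-o(1)\Bigr).\tag{4.9}$$

We show that, for small $h$ and good $m$, the disc $D_m$ contains at least $J$ zeros of $F(R\zeta)$. By (A3), the cluster has $J$ points at mutual distance at least $ch^2R^{-2}$ in the variable $\zeta$. If $D_m$ contained fewer than $J$ zeros, one of these points, say $s$, would be at distance at least $ch^2R^{-2}/2$ from all of them. Jensen's formula gives

$$u_h(s)\ge u_h^\eta(s)-\int\log^+\frac{\eta}{|s-\zeta|}\,d\nu_h(\zeta).$$

The zeros outside $D_m$ contribute at most $G_m\le\beta$ to the integral. Those inside contribute at most $(J-1)(\gamma_h+o(1))$. By (4.8), $u_h(s)\ge\beta-o(1)>0$. This is impossible, because $|P|\le1$ on $\Lambda$.

It follows from (4.9) that the closed $2\eta$-neighborhood of $E$ has $\nu$-measure at least $J(\int_E2s\,ds-C\eta/\beta)$. Letting $\eta\to0$ proves (4.7). ∎

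## 5. The Model Problems

Let $d\ge2$, and discretize the Dirichlet problem for $-\Delta-\sigma$ on $(0,1)^d$ by the $(2d+1)$-point formula with $h=1/(n+1)$. After multiplication by $h^2$ we obtain a system $Ax=f$ of order $n^d$. For $d=2,3$ these are the systems of [7].

The normalized eigenvectors $v_j$, $j\in\{1,\ldots,n\}^d$, are the discrete sine functions. The eigenvalues are $\pi^2h^2(z_j^2-\mu)$, where

$$\mu=\frac{\sigma}{\pi^2},\qquad z_j^2=\sum_{i=1}^d\Bigl(\frac2{\pi h}\sin\frac{\pi j_ih}{2}\Bigr)^2,\qquad Z=\frac{2\sqrt d}{\pi h}.$$

We have $(2/\pi)|j|\le z_j\le|j|$ and

$$z_j^2=|j|^2-\frac{\pi^2h^2}{12}\sum_ij_i^4+O(h^4|j|^6).\tag{5.1}$$

Let $S$ be the set of sums of $d$ positive squares. The condition $\mu\notin S$ says that $\sigma$ is not an eigenvalue of $-\Delta$. It implies $\|A^{-1}\|\le Ch^{-2}$ for small $h$.

We use the following facts from number theory, in which $\eta>0$ is arbitrary.

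**(N1)** The number of sums of two squares up to $Y$ is asymptotic to $KY/\sqrt{\log Y}$ (Landau [13]). For fixed $\vartheta\in(7/12,1)$, the number within distance $Y^\vartheta$ of $Y$ is asymptotic to $2KY^\vartheta/\sqrt{\log Y}$ (Hooley [11]; see also [3, section 1.2]).

**(N2)** For fixed $l$, the number of integers up to $Y$ with at most $l$ distinct prime factors is $O(Y(\log\log Y)^l/\log Y)$ [10].

**(N3)** Call a positive integer *admissible* if it is congruent to 1, 2, 3, 5 or 6 modulo 8. The positive sums of three squares are the numbers $4^am$ with $m$ admissible. An admissible $m$ has at least $c_\eta m^{1/2-\eta}$ representations as a sum of three integer squares (Legendre, Gauss, Siegel; see [9, 16]).

**(N4)** Each of the forms $a^2+b^2$ and $a^2+ab+b^2$ represents an integer $m\ge1$ in $O(m^\eta)$ ways. If $m$ is a sum of two squares and has $l$ distinct prime factors congruent to 1 modulo 4, the first form represents it in at least $4\cdot2^l$ ways.

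These give the assumptions of section 2 with

$$\delta(Y)=\frac{K}{\sqrt{\log Y}}\quad(d=2),\qquad\delta=\frac56\quad(d=3),\qquad\delta=1\quad(d\ge4).\tag{5.2}$$

**Lemma 5.1:** The model problems satisfy (A1)–(A4) with the densities (5.2).

*Proof.* Property (A2) follows from (5.1). Let $S_J$ be the set of $m$ for which $\sum j_i^4$ takes at least $J$ values on the positive solutions of $|j|^2=m$. For $m\le h^{-1/2}$, the error term in (5.1) is $O(h^{5/2})$, and $\pi^2/12>1/2$. So $S_J$ has the separation property in (A3). It remains to prove the counting statements and (A4).

*The case $d=2$.* The set $S$ differs from the set of sums of two squares only by perfect squares. So (A1) follows from (N1) with $\vartheta=3/5$, by covering $(Y,Y+H]$ with shorter intervals.

Write $m\in S$ as $m_0m_1$, where $m_1$ is the part composed of primes congruent to 1 modulo 4. Then $m_0$ is a square or twice a square. The values of $j_1^2+j_2^2$ and $j_1^4+j_2^4$ determine $\{j_1,j_2\}$. By (N4), if $m\notin S_J$ then $m_1$ has at most $l=l(J)$ distinct prime factors.

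The sum $\sum1/m_0$ converges. By (N2), the number of such $m\le Y$ with $m_0\le\sqrt Y$ is therefore $O(Y(\log\log Y)^l/\log Y)$. The number with $m_0>\sqrt Y$ is $O(Y^{3/4})$. Both are $o(Y/\sqrt{\log Y})$.

*The case $d=3$.* Let $m$ be admissible. By (N4), only $O(m^\eta)$ of its representations have a zero coordinate. If $\sum j_i^4=m'$, then $a=j_1^2-j_2^2$ and $b=j_2^2-j_3^2$ satisfy

$$a^2+ab+b^2=(3m'-m^2)/2\le m^2.$$

The numbers $a,b,m$ determine a positive solution $j$. So each value $m'$ arises from $O(m^\eta)$ solutions. By (N3), every sufficiently large admissible $m$ lies in $S_J$.

Doubling $j$ shows that $m\in S_J$ implies $4m\in S_J$. Hence $S_J$ contains all but $O(\log Y)$ of the sums of three squares up to $Y$. These have density $\frac58\cdot\frac43=\frac56$ and include all admissible numbers. This proves (A1) and (A3).

*The case $d\ge4$.* Write $m-(d-4)=4^am_0$ with $4\nmid m_0$. If $m_0>4$, one of $m_0-1$ and $m_0-4$ is admissible. Apply the preceding case to that number, adjoin the coordinate 1 or 2, multiply by $2^a$, and adjoin $d-4$ coordinates equal to 1. This shows that $S_J$ contains all but $O(\log Y)$ of the integers up to $Y$, and (A1) and (A3) follow.

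*Property (A4).* The symmetry is the substitution $j_i\mapsto n+1-j_i$. For the gaps we use the greedy argument of Bambah and Chowla [2]. Put

$$a_l=\Bigl(\frac2{\pi h}\sin\frac{\pi lh}2\Bigr)^2,\qquad1\le l\le n+1.$$

Then $a_1\le1$, $a_{n+1}=Z^2/d$, and $a_{l+1}-a_l\le2\sqrt{a_l}+1$.

Let $C\le z\le Z/\sqrt2$, and take the largest $l$ with $(d-1)a_l\le z^2-1$. Since $z^2\le(d-1)a_{n+1}$, we have $l\le n$. The remainder $b=z^2-(d-1)a_l$ satisfies $1\le b\le Cz$. Take the largest $l'$ with $a_{l'}\le b$. Then $l'\le n$ for small $h$, and $b-a_{l'}\le C\sqrt z$. So $j=(l,\ldots,l,l')$ satisfies $|z-z_j|\le Cz^{-1/2}$. ∎

For these problems (2.4) becomes

$$k_*=\frac1{\pi h}\Bigl(8d\;\delta\bigl(\log\tfrac1\varepsilon\bigr)\sum_{i\ge0}\log^+\frac{h^{2i}}{\varepsilon}\Bigr)^{1/2}.\tag{5.3}$$

We can now state our main result.

**Theorem 5.2:** Fix $d\ge2$, $\theta\in(0,1)$, and a real number $\sigma$ that is not a Dirichlet eigenvalue of $-\Delta$ on $(0,1)^d$. Let $\varepsilon=\varepsilon(n)\to0$ with $\log(1/\varepsilon)=O(\log n)$, and define $k_*$ by (5.2) and (5.3). In exact arithmetic the following hold for all large $n$.

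(a) For all $f$ and $x_0$, and all $k\ge(1+\theta)k_*$, the MCR iterates satisfy
$$\|f-Ax_k\|\le\varepsilon\|f-Ax_0\|\qquad\text{and}\qquad\|x-x_k\|\le\varepsilon\|x-x_0\|.\tag{5.4}$$

(b) Suppose that $r_0\ne0$ and that, for constants $c>0$ and $a\ge0$ independent of $n$,
$$|(r_0,v_j)|\ge c\,|j|^{-a}\|r_0\|\quad\text{for all }j.\tag{5.5}$$
If $k\le(1-\theta)k_*$, then no vector $x_k$ in the space (2.1) satisfies either inequality in (5.4).

(c) Condition (5.5) holds when $x_0=0$ and the forcing term is the product of the $d$ coordinates.

*Proof.* We have $k_*/n\to\infty$, and multiplying $\varepsilon$ by a constant changes $k_*$ by a factor $1+o(1)$. So we can afford both $O(n)$ extra steps and constant factors in the tolerance.

For a small constant $c_1>0$, let $q=\lfloor c_1Z\rfloor$ and

$$\chi(z)=T_{2q+1}(z/Z)/z.$$

This is an even polynomial of degree $2q=O(n)$, with $|\chi(z)|\le1/z$ on $(0,Z]$. Moreover

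$$|\chi(\sqrt\mu)|\to|\sin(2c_1\sqrt\mu)/\sqrt\mu|\ne0,$$

where the limit is read as $2c_1$ if $\mu=0$.

(a) The first inequality follows from Theorem 4.1. For the second, let $P$ be given by that theorem for the tolerance $\varepsilon/C_1$, and use $P\chi^2$ as a trial polynomial. The function $\chi(z)^2(z^2-\mu)$ is bounded on $\Lambda$, and $r_0=A(x-x_0)$. Hence the minimizing property gives

$$\|r_k\|\le Ch^2(\varepsilon/C_1)\|x-x_0\|$$

for $k\ge(1+\theta)k_*$. Now use $\|x-x_k\|\le Ch^{-2}\|r_k\|$, and take $C_1$ large.

(b) We may assume that $a$ is an integer. Let $P$, with $P(\sqrt\mu)=1$, be the even polynomial belonging to $x_k$. The first inequality in (5.4), together with (5.5), gives $|P(z_j)|\le C\varepsilon z_j^a$ for all $j$. The polynomial $P\chi^a$ then shows that $Q_{k+aq}\le C\varepsilon$, contrary to Theorem 4.3.

The eigenvalue belonging to $v_j$ has modulus at most $Ch^2|j|^2$, and $\|A^{-1}\|\le Ch^{-2}$. So $x-x_0$ satisfies (5.5) with $a+2$ in place of $a$. The same argument therefore excludes the second inequality.

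(c) For $1\le l\le n$,

$$\sum_{i=1}^nih\sin(\pi lih)=\tfrac12(-1)^{l+1}\cot(\pi lh/2).$$

After normalization, the one-dimensional coefficient has modulus at least $ch\cot(\pi lh/2)\ge c'l^{-2}$. Taking products gives (5.5) with $a=2d$. ∎

For $\varepsilon=n^{-p}$, the sum in (5.3) is asymptotic to $\varphi(p)\log n$. Since an MCR step costs $\asymp n^d$ multiplications, we obtain the following sharp form of Theorem 5.1 of [7].

**Corollary 5.3:** Fix $p>0$, and let $\sigma$ be as in Theorem 5.2. In exact arithmetic, the worst-case number of MCR iterations needed to reduce the residual, or the error, by the factor $n^{-p}$ is asymptotic to (1.1) for $d=2,3$, and to $\pi^{-1}n\sqrt{8d\,\varphi(p)\log n}$ for $d\ge4$. The number of multiplications is of exact order

$$n^3(\log n)^{1/2}(\log\log n)^{-1/4}\quad(d=2),\qquad n^{d+1}(\log n)^{1/2}\quad(d\ge3).$$

The leading term does not depend on $\sigma$. By contrast, the constant in Theorem 3.1 of [7] grows by a factor of order $h^{-2}$ for each negative eigenvalue.

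## 6. Numerical Values

Table 1 lists the constants in (1.1). They are evaluations of the formulas; we have run no experiments. The function $\varphi$ changes slope at $p=2,4,\ldots$, where the clusters nearest the origin begin to need one more zero. The first break occurs at the order of accuracy of the difference scheme.

| $p$ | $\varphi(p)$ | Two dimensions: $\frac4\pi\sqrt{K\varphi(p)}$ | Three dimensions: $\frac1\pi\sqrt{20\varphi(p)}$ |
|---|---|---|---|
| 1 | 1 | 1.11 | 1.42 |
| 2 | 2 | 1.57 | 2.01 |
| 3 | 4 | 2.23 | 2.85 |
| 4 | 6 | 2.73 | 3.49 |
| 6 | 12 | 3.86 | 4.93 |

Table 1: Leading constants in the number of iterations for the tolerance $n^{-p}$.

The experiments in [7] were read as showing growth proportional to $n\log n$ for $p=2$. This does not conflict with Corollary 5.3. Between the mesh-widths $1/8$ and $1/32$ tabulated there, $\sqrt{\log n}$ changes only by a factor of about 1.3, and our proofs give no rate of approach to the limit.

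The results do not cover rounding errors, which can delay superlinear convergence [6]. Nor do they cover tolerances smaller than every power of $h$, or values of $\sigma$ that grow with $n$. Other domains and coefficients are covered only if their spectra satisfy the assumptions of section 2.

## References

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. 48:499-523, 1986.

[2] R. P. Bambah and S. Chowla. On numbers which can be expressed as a sum of two squares. Proc. Nat. Inst. Sci. India 13:101-103, 1947.

[3] E. Bank, L. Bary-Soroker, and A. Fehm. Sums of two squares in short intervals in polynomial rings over finite fields. arXiv:1509.02013, 2015.

[4] B. Beckermann and T. Helart. On the sharpness of the weighted Bernstein-Walsh inequality, with applications to the superlinear convergence of conjugate gradients. arXiv:1707.07871, 2017.

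[5] B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. SIAM J. Numer. Anal. 39:300-329, 2001.

[6] E. Carson, J. Liesen, and Z. Strakoš. Towards understanding CG and GMRES through examples. arXiv:2211.00953, 2022.

[7] R. Chandra, S. C. Eisenstat, and M. H. Schultz. The Modified Conjugate Residual Method for Partial Differential Equations. Research Report #107, Yale University, 1977.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[9] E. Grosswald. Representations of Integers as Sums of Squares. Springer, 1985.

[10] G. H. Hardy and S. Ramanujan. The normal number of prime factors of a number $n$. Quart. J. Math. 48:76-92, 1917.

[11] C. Hooley. On the intervals between numbers that are sums of two squares, III. J. Reine Angew. Math. 267:207-218, 1974.

[12] L. Hörmander. The Analysis of Linear Partial Differential Operators I. Springer, 1983.

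[13] E. Landau. Über die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate. Arch. Math. Phys. (3) 13:305-312, 1908.

[14] C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. SIAM J. Numer. Anal. 12:617-629, 1975.

[15] E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. Sb. Math. 187:1213-1228, 1996.

[16] C. L. Siegel. Über die Classenzahl quadratischer Zahlkörper. Acta Arith. 1:83-86, 1935.
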